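# Hubs, Decoys, and Horizons: Tight Bounds on the Timescale Separation Needed for Socially Optimal Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal and Nath design an advertising contest on a social network whose equilibrium is socially optimal. Their platform releases attention proportional to the $\eta$-th power of the spending at a consumer, and their analysis lets awareness reach its steady state between budget updates. They support this idealization with a convergence bound that is independent of the number $n$ of consumers. We determine how many awareness steps the welfare guarantee needs.

We keep their dynamics, with peer-influence weight $\alpha$, let awareness carry over between periods, and let firms respond to their utility after $T\ge2$ steps. In the worst case over directed networks and budgets, the Price of Anarchy has a cutoff at $T=n^{\eta/\ln(1/\alpha)}$. With any larger exponent it tends to one. With any smaller exponent it is polynomial in $n$. The lower bound holds for every design that releases the same total attention and depends on the network only through the firms' incentives, whatever its sharing rule and budget-balanced charges.

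For every $T\ge2$, we determine the best Price of Anarchy of such designs up to polylogarithmic factors. In the critical window we find its exact limit, a generalized Kantorovich constant, and attain it by retuning one charge. For $\eta=1/2$, at the center of the window, the original design loses a factor $4/3$ and the best design loses $9/8$.

## 1 Introduction

Word of mouth takes time. An advertiser who pays to reach one consumer may eventually reach thousands, but it revises its budget on the returns that have arrived by the end of the quarter. A consumer with many direct followers shows her value at once. A consumer whose influence passes through many intermediaries does not.

Mandal and Nath [1] study a platform that divides each consumer's attention among competing firms through a *contest success function* (CSF). They show that their *Power RCSF*, with a constant budget-balanced charge, has Price of Anarchy (PoA) one. The platform can compute this charge without knowing the network.

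Their analysis replaces awareness at the end of a period by its steady state. Their Theorem 1 shows that $T=\epsilon^{-1/(1-\alpha)}$ fast steps make the error at most $\epsilon$ at every consumer of every network. That is a bound on awareness, whereas the designer cares about welfare. We therefore ask:

> *How many fast steps must separate two budget updates before a contest, designed without knowledge of the network, can be nearly efficient?*

The answer is polynomial in the size of the network. In $T$ steps, influence travels about $\ln T$ hops. Welfare can be concentrated on a hub whose audience is almost $\eta\log_{1/\alpha}n$ hops away, and a network can surround this hub with decoys that give firms exactly the same incentives.

### 1.1 Our Contributions

We show that the game with $T$ steps is the game of [1] with truncated centralities (Lemma 1). On networks where each consumer's total direct influence is at most $\Delta$, a fixed $T$ is enough for near efficiency of the design of [1] when $\alpha\Delta^\eta<1$. It is not enough when $\alpha\Delta^\eta>1$ (Proposition 1).

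We then consider all *oblivious* designs: those that release the same total attention and see the network only through the truncated centralities. We construct networks that are hard for all of them. An entropy argument shows that these networks are the worst possible up to polylogarithmic factors (Theorem 1). Polynomial losses persist for firms with a fixed discount factor when $T$ is fixed, and for the Regular RCSFs of [1] with fixed budgets (Corollaries 1 and 2).

Finally, we compute the exact limiting PoA across the cutoff (Theorem 2). Table 1 collects the results.

| Fast steps per period | Design of [1] | Best oblivious design | Results |
|---|---|---|---|
| $2\le T=n^{o(1)}$ | $n^{\eta/(1-\eta)+o(1)}$ | $n^{\eta/(1-\eta)+o(1)}$ | Corollary 1 |
| $T=n^c$, $0<c<c^*$ | $n^{\Theta(1)}$ | the same, up to polylogarithmic factors | Theorem 1, Corollary 1 |
| $\ln T=c^*\ln n+z\sqrt{c^*\ln n}$ | $\to1/\phi(\Phi(z))$ | $\to\mathcal K(\Phi(z))$ | Theorem 2 |
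| $T=n^c$, $c>c^*$ | $\to1$ | $\to1$ | Theorem 2 |

*Table 1: Worst-case PoA over directed networks and budgets. Here $c^*=\eta/\ln(1/\alpha)$, $\Phi$ is the standard normal distribution function, and $\phi,\mathcal K$ are given in (4) and (8).*

## 2 Related Work

**Competitive advertising on networks.** The closest work is [1], which builds on Bimpikis, Ozdaglar and Yildiz [2]. The dynamics, the Power RCSF, the charge and the equilibrium computation below come from [1], which does not analyze welfare for finite $T$. Gentil and Bhaya [3] study competitors who look one step ahead in Friedkin–Johnsen networks, and compare them with a planner acting from the same state. We compare with the best stationary allocation and let the horizon vary.

**Finite-horizon influence.** Banerjee, Chandrasekhar, Duflo and Jackson [4] study diffusion centrality, a truncated walk count, and show that its behavior changes when the horizon passes the diameter. Brede, Restocchi and Stein [5] show that the best targets in voter dynamics depend on the horizon. We quantify the worst-case welfare cost of a short horizon, and our threshold depends on the elasticity of attention.

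**Local approximation of PageRank.** The centralities of [1] form a scaled PageRank vector. Truncating its series at logarithmic depth is standard [6], and Bressan, Peserico and Pretto [7] prove lower bounds for computing it by local exploration. In our setting the constraint is on the firms' incentives, and exploration plays no role.

**Tools.** Averaging over indistinguishable inputs is Yao's method [8]. The term cutoff comes from Markov chains [9]. Our horizon $Z_T$ has the classical law of the number of cycles of a random permutation [10]. The constant $\mathcal K$ is known from reverse Jensen inequalities [11], and our entropy argument uses the Gibbs variational inequality.

## 3 Preliminaries

There are $m\ge2$ firms and $n$ consumers. The network is a row-stochastic matrix $E$ with zero diagonal, and we say that $i$ *listens to* $j$ with weight $E_{ij}$. Firm $s$ spends $b_{s,i}\ge0$ on consumer $i$, subject to $\sum_ib_{s,i}\le C$. It receives a share $h_{s,i}(b)$ of her attention. We write $B_i=\sum_sb_{s,i}$.

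Fix $\alpha,\eta\in(0,1)$. Unless stated otherwise, implied constants depend only on these two numbers, and $n$ is sufficiently large. Put

$$\theta=\frac1{1-\eta},\quad \sigma=\theta-1=\eta\theta,\quad \mu=\ln\frac1\alpha,\quad \nu=\frac\mu\sigma,\quad c^*=\frac\eta\mu,\quad L=\ln n,\quad k^*=c^*L,$$

and let $A(k)=L-k/c^*$. We often use the identities

$$\mu+\nu=1/c^*,\qquad (n\alpha^k)^\theta=ne^{\sigma A(k)},\qquad n\alpha^{k^*}=n^{1/\theta}.\tag{1}$$

### 3.1 The Two-Timescale Model with Finitely Many Steps

Budgets are fixed within a period, and awareness follows the rule of [1]:

$$x_s(t)=\Bigl(1-\frac1t\Bigr)x_s(t-1)+\frac1t\bigl[\alpha Ex_s(t-1)+(1-\alpha)h_s(b)\bigr],\qquad t=1,\dots,T.$$

Each period starts from the awareness at which the previous one ended. The utility of firm $s$ for the period is $\mathbf 1^\top x_s(T)-\sum_ib_{s,i}$. We assume $T\ge2$.

**Definition 1 (Horizon and centralities).** A *horizon* is a positive integer random variable $Z$ whose tails $q_k=\Pr(Z>k)$ satisfy $q_1\ge1/2$. With $v_k=(E^\top)^k\mathbf 1$, the *true* and *perceived* centralities are

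$$M=(1-\alpha)\sum_{k\ge0}\alpha^kv_k,\qquad \widehat M=(1-\alpha)\sum_{k\ge0}q_k\alpha^kv_k.$$

Each $v_k$ sums to $n$, and so does $M$. Hence $n^{1/\theta}\le\|M\|_\theta\le n$. Also $1-\alpha\le\widehat M_i\le M_i$.

Let $Z_T=\xi_1+\dots+\xi_T$, where the $\xi_t$ are independent Bernoulli variables with means $1/t$. This is a horizon, with $q_1=1-1/T$.

**Lemma 1 (The stage game).**

(a) *Up to a term that does not depend on current spending, the utility of firm $s$ for a period is*
$$\sum_i\widehat M_ih_{s,i}(b)-\sum_ib_{s,i},\tag{2}$$
*with horizon $Z_T$.*

(b) *If $b$ is played in every period, the utility of firm $s$ converges to $\sum_iM_ih_{s,i}(b)-\sum_ib_{s,i}$.*

(c) *If firms have discount factor $\delta\in(0,1)$, their discounted utility is a constant plus the discounted sum of the payoffs (2). The horizon is now a sum of $N$ independent copies of $Z_T$, where $N$ is independent of them and $\Pr(N=j)=(1-\delta)\delta^{j-1}$ for $j\ge1$.*

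*Proof sketch.* Step $t$ multiplies the deviation from the steady state by $\mathbb E[(\alpha E)^{\xi_t}]$, so a period multiplies it by $\mathbb E[(\alpha E)^{Z_T}]$. See Appendix A.1. ∎

Thus $\widehat M$ determines what firms do, and $M$ determines what they earn once play has settled. The horizon is $Z_T$ unless we say otherwise.

### 3.2 Design Desiderata

As in [1], the platform releases total attention $\sum_sh_{s,i}=\kappa B_i^\eta$, where $0<\kappa\le(mC)^{-\eta}$. Budget-balanced transfers cancel in total utility, so stationary welfare is

$$W(B)=\sum_i(\kappa M_iB_i^\eta-B_i),\qquad\text{subject to }\sum_iB_i\le mC.$$

**Definition 2 (Oblivious design and Price of Anarchy).** Fix $n$, $m$ and the horizon. An *oblivious design* $\mathcal D$ is any map from $(\widehat M,C,\kappa)$ to a feasible, possibly random, vector $B$. Its *efficiency* on an instance is $\mathbb E[W(B)]/\max W$.

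We let $\mathrm{PoA}(\mathcal D)$ be the supremum of the reciprocal efficiency over networks, $C$ and $\kappa$, counting a nonpositive efficiency as $+\infty$. Finally, $\mathrm{PoA}^\star=\inf_{\mathcal D}\mathrm{PoA}(\mathcal D)$.

Suppose that a platform chooses its sharing rule, budget-balanced charges and participation floors without seeing the network. By Lemma 1, the equilibria of the stage game depend on the network only through $\widehat M$. Selecting one for each $\widehat M$ gives an oblivious design, so our lower bounds apply to the worst equilibrium, pure or mixed. The definition excludes platforms that learn the network, for example by monitoring awareness across periods.

For $\gamma\in[1,1/\eta]$, let $\mathcal D_\gamma$ use the Power RCSF $h_{s,i}=\kappa b_{s,i}B_i^{\eta-1}$ and a per-unit charge $\tau$ with

$$1+\tau=\frac{m+\eta-1}{m\eta\gamma}.$$

Each firm's payment is divided equally among its rivals, and a negative $\tau$ is a subsidy. The design of [1] is $\mathcal D_1$. We omit its participation floor, which is chosen small enough to leave the equilibrium unchanged.

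The substitution $B_i=(\kappa\eta y_i)^\theta$ makes $W$ a positive constant multiple of

$$U(y)=\sum_i(\theta M_iy_i^\sigma-\sigma y_i^\theta)=\sum_iM_i^\theta\,\phi(y_i/M_i),\tag{3}$$

where

$$\phi(x)=\theta x^\sigma-\sigma x^\theta.\tag{4}$$

The function $\phi$ increases strictly on $[0,1]$ and decreases strictly afterwards. It satisfies $\phi(1)=1$ and $\phi(0)=\phi(1/\eta)=0$.

**Lemma 2 (Efficiency of the Power RCSF).** *The stage game of $\mathcal D_\gamma$ has a unique pure Nash equilibrium, which is symmetric. Its efficiency is at least*

$$\frac{\sum_iM_i^\theta\,\phi(\gamma\widehat M_i/M_i)}{\sum_iM_i^\theta}.\tag{5}$$

*If $mC\ge n$, the efficiency equals (5), and the optimum of $U$ is $\|M\|_\theta^\theta$.*

*Proof sketch.* With slack budgets, firms choose $y=\gamma\widehat M$ and the planner chooses $y=M$. Tightening the budgets can only raise the efficiency. See Appendix A.2. ∎

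Since $\phi(x)\ge x^\sigma$ on $[0,1]$, the efficiency of $\mathcal D_1$ is at least

$$S/\|M\|_\theta^\theta,\qquad\text{where } S=\sum_iM_i\widehat M_i^\sigma.\tag{6}$$

## 4 A Fixed Number of Steps Need Not Be Enough

All our hard instances come from one family.

**Definition 3 (Layered network with decoys).** The network has three parts.

- There are nonempty *layers* $V_0,\dots,V_k$ of sizes $N_0,\dots,N_k$. For $l<k$, each consumer in $V_l$ listens uniformly to $V_{l+1}$. The consumers in $V_k$ are the *hubs*, and they listen uniformly to the reservoir.
- There may be *decoys*. A decoy of strength $x>0$ listens uniformly to the reservoir and has $\lceil x\rceil$ private followers. Each follower gives her weight $x/\lceil x\rceil$ and spreads the rest uniformly over the reservoir.
- The *reservoir* is a directed cycle on all remaining consumers, of whom there must be at least $n/2$.

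**Lemma 3 (Centralities in a layered network).**

(a) *Consumers in $V_l$ have true and perceived centralities*
$$M^{(l)}=(1-\alpha)\sum_{j\le l}\alpha^{l-j}\frac{N_j}{N_l},\qquad \widehat M^{(l)}=(1-\alpha)\sum_{j\le l}q_{l-j}\alpha^{l-j}\frac{N_j}{N_l}.$$

(b) *For every $y>1-\alpha$, some decoy has perceived centrality exactly $y$ and true centrality in $[y,y/q_1]$. With her followers she uses at most $2y/(\alpha(1-\alpha))$ consumers.*

(c) *Followers, reservoir consumers and members of $V_0$ have true centrality at most $2$.*

*Proof sketch.* Count the walks ending at each consumer, and use symmetry for the reservoir. See Appendix B.1. ∎

The layers alone show when the steady-state idealization is safe.

**Proposition 1 (Bounded influence).** *Consider networks whose column sums are at most a fixed $\Delta\ge1$, and put $\rho=\alpha\Delta^\eta$.*

(a) *If $\rho<1$, the efficiency of $\mathcal D_1$ is at least $1-\frac{\theta}{1-\rho}T^{-(1-\rho)}$ for every $n$.*

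(b) *If $\rho>1$ and $T$ is fixed, there are such networks on which its efficiency is $n^{-\Omega(1)}$ when $mC\ge n$. The constants may depend on $\Delta$ and $T$.*

*Proof sketch.* We have $\alpha^k\|v_k\|_\theta\le\rho^kn^{1/\theta}$, and geometrically shrinking layers nearly attain this bound. See Appendix B.2. ∎

## 5 First Attempt: Changing the Design

A platform might compensate for the short horizon by favoring consumers who already look important. Decoys defeat this.

Call a partition of the consumers *blind* if $\widehat M$ is constant on each class. Let $\overline M_i$ be the average of $M$ over the class of $i$.

**Lemma 4 (Relabeling).** *For every network with a blind partition, $\mathrm{PoA}^\star\ge\|M\|_\theta^\theta/\|\overline M\|_\theta^\theta$.*

*Proof.* Take $mC\ge n$ and permute the labels uniformly at random within each class. The input $\widehat M$ is unchanged, so the design's output $y$ is independent of the permutation. By (3), the average of $U(y)$ over permutations is

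$$\sum_i\overline M_i^\theta\,\phi(y_i/\overline M_i)\le\|\overline M\|_\theta^\theta.$$

Some permutation therefore gives at most this expected value. The optimum is $\|M\|_\theta^\theta$ for every permutation. ∎

Hiding a hub is harder than placing her audience far away, because the intermediaries also become valuable and firms can invest in them. The next definition accounts for every way of splitting the distance among intermediaries.

**Definition 4 (Hiding exponent).** Let $J(j)=-\ln q_j\in[0,\infty]$. A *chain to $k$* is an integer sequence $0=l_0\le l_1\le\dots\le l_r=k$ with $r\ge1$. Its cost is

$$F=\sum_{i=1}^rJ(l_i-l_{i-1})+\nu\sum_{i=1}^{r-1}l_i.$$

For integers $0\le k\le k^*$, put

$$\psi(k)=\inf_{\text{chains to }k}\frac{(r-1)A(k)+F}{r},\qquad \Psi=\max_{0\le k\le k^*}\psi(k).$$

The one-step chain, and the chains $0,\dots,0,1,2,\dots,k$ with $r\to\infty$, show that

$$0\le\psi(k)\le\min\{J(k),A(k)\}.\tag{7}$$

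**Proposition 2 (The hard network).** *For every horizon with $\Psi>0$, there is a network with a blind partition and a consumer of true centrality $H=\Omega(n^{1-\eta})$ such that*

$$H^\theta/\|\overline M\|_\theta^\theta=\Omega\bigl(e^{\sigma\Psi}/L^{\theta+1}\bigr).$$

*Proof sketch.* Keeping every layer's perceived centrality small imposes difference constraints on the logarithms of the layer sizes. Shortest-path distances solve these constraints. We then dilute each layer with decoys. See Appendix C.1. ∎

**Proposition 3 (No network is much harder).** *For every horizon and every network,*

$$\frac{\|M\|_\theta^\theta}{S}\le\Bigl(\frac{k^*+2}{1-\alpha}\Bigr)^\theta e^{\sigma\Psi}.$$

*Proof sketch.* Bias a $k$-step random walk $X_0,\dots,X_k$ toward endpoints where $v_k$ is large. The expectations of $\ln v_l(X_l)$ obey the same kind of difference constraints as the layer sizes. Summing them along a chain gives the bound. See Appendix C.2. ∎

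**Theorem 1 (The optimal Price of Anarchy).** *For every horizon, with constants that do not depend on it,*

$$\Omega\bigl(e^{\sigma\Psi}/L^{\theta+1}\bigr)\le\mathrm{PoA}^\star\le\mathrm{PoA}(\mathcal D_1)\le O\bigl(L^\theta e^{\sigma\Psi}\bigr).$$

*Proof.* The upper bound follows from (6) and Proposition 3. The lower bound is trivial when $\Psi=0$. Otherwise it follows from Lemma 4 and Proposition 2. ∎

Large-deviation estimates for the horizon give explicit exponents.

**Corollary 1 (Polynomial losses).**

(a) *For fixed $c<c^*$ and $2\le T\le n^c$, we have $\mathrm{PoA}^\star\ge n^{\Omega(1)}$, with an exponent depending on $c$.*

(b) *If $2\le T=n^{o(1)}$, both $\mathrm{PoA}^\star$ and $\mathrm{PoA}(\mathcal D_1)$ are $n^{\sigma+o(1)}$.*

(c) *For $0<\lambda\le\nu$, put $\chi=\lambda e^\lambda-e^\lambda+1$ and $c=c^*/(e^\lambda+c^*\chi)$. If $T=n^{c+o(1)}$, both quantities are $n^{\sigma c\chi+o(1)}$.*

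(d) *For fixed $T\ge2$ and a fixed discount factor $\delta\in(0,1)$, the horizon of Lemma 1(c) gives $\mathrm{PoA}^\star\ge n^{\Omega(1)}$, with an exponent depending on $T$ and $\delta$.*

The values of $c$ in part (c) fill an interval with right endpoint $c^*$. For smaller positive $c$, Theorem 1 still determines the PoA up to polylogarithmic factors, but we give no closed form for $\Psi$.

The same networks apply when the platform changes the total attention as well.

**Corollary 2 (Other CSFs and fixed budgets).** *Fix $m$, $C$ and a CSF, applied separately at each consumer, that is not identically zero on $[0,C]^m$. Suppose that $\sum_sh_{s,i}\le KB_i^\eta$ there, for a constant $K$. Fix $c<c^*$ and let $2\le T\le n^c$. Then every rule that selects a feasible profile from $\widehat M$ obtains, on some network, at most an $n^{-\Omega(1)}$ fraction of the optimal stationary welfare for this CSF.*

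The Regular RCSFs of [1] satisfy $\sum_sh_{s,i}=O(B_i)$, so they meet the hypothesis for every $\eta<1$. For them, the conclusion holds for every fixed $c<1/\ln(1/\alpha)$. Both corollaries are proved in Appendix C.3.

## 6 Second Attempt: Waiting Longer

We now show that the exponent $c^*$ is exact and describe the transition. For $0<q<1$, define

$$\gamma_q=\frac{1-q^\sigma}{\eta(1-q^\theta)},\qquad \mathcal K(q)=\frac1{\phi(\gamma_q)},\tag{8}$$

and set $\mathcal K(0)=\infty$ and $\mathcal K(1)=1$. Direct substitution gives $\phi(\gamma_q)=\phi(q\gamma_q)$. The shape of $\phi$ then gives $q\gamma_q<1<\gamma_q<1/\eta$.

**Theorem 2 (Cutoff).** *Let $T=T(n)\ge2$ satisfy $(\ln T-k^*)/\sqrt{k^*}\to z\in[-\infty,\infty]$, and put $q=\Phi(z)$. For the horizon $Z_T$, as $n\to\infty$:*

(a) *$\mathrm{PoA}(\mathcal D_1)\to1/\phi(q)$, where $1/0=\infty$.*

(b) *$\mathrm{PoA}^\star\to\mathcal K(q)$.*

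(c) *If $z$ is finite, then $\mathrm{PoA}(\mathcal D_{\gamma_q})\to\mathcal K(q)$.*

*Proof.* Let $\omega=(k^*)^{1/4}$.

*Step 1: the horizon.* The mean and variance of $Z_T$ are both $\ln T+O(1)$. For finite $z$, the central limit theorem for independent bounded variables gives

$$q_j\to q\quad\text{uniformly for }|j-k^*|\le3\omega.\tag{9}$$

Since $q_j$ is nondecreasing in $T$, this also holds for $z=\pm\infty$.

*Step 2: upper bounds.* Let $k=\lceil k^*+\omega\rceil$, $\epsilon=\alpha^{\omega/2}$ and $R=(1-\alpha)\sum_{j>k}\alpha^jv_j$. By (1),

$$\|R\|_\theta\le\|R\|_1\le n\alpha^k\le\epsilon^2n^{1/\theta}\le\epsilon^2\|M\|_\theta.$$

Consumers with $R_i>\epsilon M_i$ therefore carry at most an $\epsilon^\theta$ fraction of $\sum_iM_i^\theta$. Their terms in (5) are nonnegative.

Since $\widehat M\ge q_k(M-R)$, every other consumer has $\widehat M_i/M_i\in[(1-\epsilon)q_k,1]$. By Lemma 2, (9) and the unimodality of $\phi$, the efficiency of $\mathcal D_\gamma$ is at least

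$$\min\{\phi(\gamma),\phi(q\gamma)\}-o(1),$$

uniformly over instances. Taking $\gamma=1$, and $\gamma=\gamma_q$ when $0<q<1$, gives all the upper bounds.

*Step 3: a network dominated by its hubs.* Fix integers $a\ge1$ and $a'\ge0$, on which constants may now depend. Put $k=\lfloor k^*-\omega\rfloor$, $d=\alpha^{-1/\eta}$ and $\beta=(1-1/d)/4$. Take layer sizes

$$N_l=\lceil\beta nd^{-l}\rceil\quad(l<k),\qquad N_k=a.$$

We have $d^{k^*}=n$, $\alpha d>1$ and $(\alpha d)^\theta=d$. For $l<k$, it follows that $N_l=\Theta(nd^{-l})$ and $M^{(l)}=O((\alpha d)^l)$. Hence $N_l(M^{(l)})^\theta=O(n)$.

Let $H=M^{(k)}$. In the sum of Lemma 3(a) for $H$, the term with index $j<k$ is $\Theta(n\alpha^k(\alpha d)^{-j})$, and the last term is $1-\alpha$. Thus $H=\Theta(n\alpha^k)$, and the indices $j\le\omega$ contribute a $1-o(1)$ fraction of it. By (9), $\widehat M^{(k)}/H\to q$.

Add $a'$ decoys with perceived centrality $\widehat M^{(k)}$. They use $O(H)=o(n)$ consumers and the layers use $n/4+O(L)$, so the reservoir is large enough.

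Each decoy has true centrality $(q+o(1))H$ by Lemma 3(b). Indeed, if $q>0$ then $T\to\infty$ and $q_1\to1$, while if $q=0$ it suffices that $q_1\ge1/2$.

The consumers other than hubs and decoys contribute $O(nL)$ to $\|M\|_\theta^\theta$. This is $o(H^\theta)$, because (1) gives $H^\theta=\Omega(ne^{\sigma\omega/c^*})$.

*Step 4: lower bounds.* With $a=1$, $a'=0$ and $mC\ge n$, Lemma 2 shows that the efficiency of $\mathcal D_1$ tends to $\phi(q)$. This completes (a).

In general, put the hubs and decoys in one class and leave everyone else in a singleton. With $\pi=a/(a+a')$, Lemma 4 gives

$$\liminf\mathrm{PoA}^\star\ge\frac{\pi+(1-\pi)q^\theta}{(\pi+(1-\pi)q)^\theta}.\tag{10}$$

By continuity, this holds for every $\pi\in(0,1]$. For $q=0$, let $\pi\to0$. The case $q=1$ is immediate.

Otherwise choose $\pi$ so that $y:=\pi+(1-\pi)q$ equals $q\gamma_q\in(q,1)$. Then

$$y^\theta=\pi\phi(y)+(1-\pi)q^\theta\phi(y/q)=\phi(\gamma_q)\bigl(\pi+(1-\pi)q^\theta\bigr).$$

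The right side of (10) is therefore $\mathcal K(q)$, which completes (b) and (c). ∎

**Example 1.** For $\eta=1/2$, the two limits are $1/(q(2-q))$ and $(1+q)^2/(4q)$. At $T=\lceil n^{c^*}\rceil$ they equal $4/3$ and $9/8$. The exponent $c^*$ is about $0.72$ for $\alpha=0.5$ and about $3.08$ for $\alpha=0.85$.

**Remark 1.** These results are consistent with Theorem 1 of [1], which controls an additive error per consumer. Optimal welfare can be $o(n)$, so a small error of that kind can be a large multiplicative loss.

## 7 Conclusion

The steady-state guarantee of Mandal and Nath survives a finite separation of timescales, uniformly over directed networks and budgets, exactly when $\ln T$ exceeds $\eta\log_{1/\alpha}n$ by an amount that dominates $\sqrt{\ln n}$. No oblivious design with the same total attention moves this threshold. Retuning the charge is asymptotically optimal in the critical window, and no redesign gains more than a polylogarithmic factor below it.

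Our constructions use directed influence, and we leave open the threshold for undirected networks. It would also be useful to know how much a platform can recover by experimenting over several periods and observing awareness.

## A Appendix to Section 3

### A.1 Proof of Lemma 1

Fix a firm and drop its index. The vector $x^*=(1-\alpha)\sum_k(\alpha E)^kh$ is fixed by every fast step, and

$$x(t)-x^*=\bigl[(1-\tfrac1t)I+\tfrac\alpha tE\bigr](x(t-1)-x^*).$$

The matrix in brackets is $\mathbb E[(\alpha E)^{\xi_t}]$. With $\Pi=\mathbb E[(\alpha E)^{Z_T}]$, we obtain $x(T)=\Pi x(0)+(I-\Pi)x^*$.

For any horizon $Z$,

$$\mathbf 1^\top\bigl(I-\mathbb E[(\alpha E)^Z]\bigr)x^*=(1-\alpha)\,\mathbb E\sum_{k<Z}\alpha^kv_k^\top h=\widehat M^\top h.$$

This proves (a). Since $\|\Pi\|_\infty\le\alpha$, repeating $b$ makes awareness converge to $x^*$. As $\mathbf 1^\top x^*=M^\top h$, this proves (b).

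For (c), the current profile contributes $\Pi^j(I-\Pi)x^*$ to the awareness $j$ periods later, and contributions from different periods add. The claim follows from

$$\sum_{j\ge0}\delta^j\Pi^j(I-\Pi)=I-\mathbb E[\Pi^N]=I-\mathbb E[(\alpha E)^Z].\qquad∎$$

### A.2 Proof of Lemma 2

*Step 1: the equilibrium.* We repeat the argument of [1, Lemma 6] with weights $\widehat M$ and any unit cost $1+\tau>0$. In equilibrium every $B_i$ is positive, because the marginal return at an unfunded consumer is infinite. Utilities are concave in own spending, and the marginal return of firm $s$ at $i$ is

$$\kappa\widehat M_iB_i^{\eta-1}\bigl(1-(1-\eta)b_{s,i}/B_i\bigr).$$

Let $p_s\ge0$ be its budget multiplier. If $b_{s,i}>b_{r,i}$, the KKT conditions give $p_s<p_r$. Firm $r$ then exhausts its budget, so it outspends $s$ at some other consumer. This gives $p_r<p_s$, a contradiction.

Every equilibrium is therefore symmetric, and the KKT conditions become

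$$\kappa\widehat M_iB_i^{\eta-1}\,\frac{m+\eta-1}{m}=1+\tau+p.$$

In the variables $y$, the budget constraint is $\sum_iy_i^\theta\le Q:=mC/(\kappa\eta)^\theta$. With complementary slackness, the unique solution is

$$y=\min\bigl\{\gamma,\ Q^{1/\theta}/\|\widehat M\|_\theta\bigr\}\,\widehat M.$$

It is an equilibrium by concavity.

*Step 2: slack budgets are the worst case.* Write $x=\sum_iy_i^\theta$. By Hölder's inequality, the best value of $U$ for a given $x$ is $ax^\eta-\sigma x$, where $a=\theta\|M\|_\theta$. In the direction $\widehat M$, the value is $\hat ax^\eta-\sigma x$ for some $\hat a\le a$.

The planner uses $x=\min\{Q,x_0\}$ with $x_0=\|M\|_\theta^\theta$. The firms use $x=\min\{Q,x_1\}$ with $x_1=\|\gamma\widehat M\|_\theta^\theta$. The efficiency is continuous in $Q$, and it is nonincreasing on each of the following ranges.

- For $Q\le\min\{x_0,x_1\}$, it equals $1-(a-\hat a)/(a-\sigma Q^{1-\eta})$.
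- For $x_1\le Q\le x_0$, the optimum increases. Equilibrium welfare is constant, and it is nonnegative because $\gamma\le1/\eta$.
- For $x_0\le Q\le x_1$, the optimum is constant. Equilibrium welfare decreases, because $\hat a\le a$.

For $Q\ge\max\{x_0,x_1\}$, the efficiency equals (5). If $mC\ge n$, the cap on $\kappa$ gives $Q\ge(mC/\eta)^\theta\ge(n/\eta)^\theta\ge\max\{x_0,x_1\}$. ∎

## B Appendix to Section 4

### B.1 Proof of Lemma 3

On $V_l$ we have $v_{l-j}=N_j/N_l$ for $0\le j\le l$, and $v_j=0$ for $j>l$. This gives (a).

A decoy of strength $x$ has $v_1=x$ and $v_j=0$ for $j\ge2$. Her perceived centrality is $(1-\alpha)(1+q_1\alpha x)$, and we choose $x$ to make it $y$. Her true centrality is $(1-\alpha)(1+\alpha x)\in[y,y/q_1]$. Since $q_1\ge1/2$, the number of consumers used is at most $2+x\le2(1+q_1\alpha x)/\alpha$. This gives (b).

Followers and members of $V_0$ have centrality $1-\alpha$. Rotating the reservoir is an automorphism of the network, so $M$ is constant on it. Since $M$ sums to $n$, this constant is at most $2$. ∎

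### B.2 Proof of Proposition 1

(a) The entries of $v_k$ are at most $\Delta^k$ and sum to $n$. Hence $\alpha^k\|v_k\|_\theta\le\rho^kn^{1/\theta}$, and

$$\frac{\|M-\widehat M\|_\theta}{\|M\|_\theta}\le\sum_k(1-q_k)\rho^k=\frac{\mathbb E[\rho^{Z_T}]}{1-\rho}=\frac1{1-\rho}\prod_{t\le T}\Bigl(1-\frac{1-\rho}t\Bigr)\le\frac{T^{-(1-\rho)}}{1-\rho}.$$

By (6), the efficiency is at least $(\|\widehat M\|_\theta/\|M\|_\theta)^\theta$. The triangle inequality and Bernoulli's inequality finish the proof.

(b) Choose $d$ with $\alpha^{-1/\eta}<d<\Delta$. Take no decoys, and let

$$k=\lfloor L/(2\ln d)\rfloor,\qquad N_l=\lceil(1-1/d)\,nd^{-l}/4\rceil\quad(l\le k).$$

The layers use at most $n/4+O(L)$ consumers. Column sums are at most $d+o(1)$ in the layers and $1+o(1)$ in the reservoir.

Since $q_j=0$ for $j\ge T$, every $\widehat M_i$ is $O(1)$. The equilibrium value of $U$ is thus at most $\theta S=O(n)$. The optimum is at least

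$$N_k(M^{(k)})^\theta=\Omega\bigl(n(\alpha d^\eta)^{\theta k}\bigr)=n^{1+\Omega(1)}.\qquad∎$$

## C Appendix to Section 5

### C.1 Proof of Proposition 2

*Step 1: a shortest-path problem.* Choose $k$ with $\psi(k)=\Psi$. By (7), we have $k\ge1$ and $D:=A(k)-\Psi\ge0$. Put $G=A(k)+\nu k=L-\mu k$.

For $0\le j\le l\le k$, give the step from $j$ to $l$ the nonnegative length

$$w(j,l)=J(l-j)+\nu l+D.$$

Every chain to $k$ satisfies $(r-1)A(k)+F\ge r\Psi$, that is, $F+rD\ge A(k)$. Its total length $F+\nu k+rD$ is therefore at least $G$.

Let $g(l)$ be the smaller of $G$ and the distance from $0$ to $l$. Then

$$g(0)=0,\qquad g(k)=G,\qquad 0\le g\le G,\qquad g(l)-g(j)\le w(j,l)\quad(j\le l).\tag{11}$$

*Step 2: the layers.* Put $\beta=\alpha(1-\alpha)^3/12$ and

$$N_l=\lceil\beta n\alpha^le^{-g(l)}\rceil.$$

Since $n\alpha^le^{-g(l)}\ge n\alpha^ke^{-G}=1$, the ratio $N_l/(n\alpha^le^{-g(l)})$ lies in $[\beta,2]$. Also $N_k=1$. Lemma 3(a) and (11) give

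$$\widehat M^{(l)}\le\frac2\beta\sum_{j\le l}q_{l-j}e^{g(l)-g(j)}=O\bigl(Le^{\nu l+D}\bigr).\tag{12}$$

Let $P_l=N_lM^{(l)}$ be the total true centrality of layer $l$. Using $N_j\le\beta n\alpha^j+1$ and $n\alpha^l\ge1$, we get

$$P_l\le(l+1)\beta n\alpha^l+1=O(Ln\alpha^l).\tag{13}$$

*Step 3: the decoys.* For each $l\ge1$, add $\lfloor P_l/\widehat M^{(l)}\rfloor$ decoys with perceived centrality $\widehat M^{(l)}$. By Lemma 3(b) and $N_l\le P_l/(1-\alpha)$, the layers, decoys and followers number at most

$$\frac3{\alpha(1-\alpha)}\sum_lP_l\le\frac3{\alpha(1-\alpha)}\Bigl(\frac{\beta n}{(1-\alpha)^2}+k+1\Bigr)=\frac n4+O(L).$$

The reservoir is therefore large enough.

*Step 4: the partition.* For each $l\ge1$, form a class from $V_l$ and its decoys. Leave the other consumers in singletons, which contribute $O(n)$ to $\|\overline M\|_\theta^\theta$ by Lemma 3(c).

Class $l$ has at least $P_l/\widehat M^{(l)}$ members, because $N_l\ge1$. Its total true centrality is at most $3P_l$, because $q_1\ge1/2$. Its average is thus at most $3\widehat M^{(l)}$. By (12), (13) and $\sigma\nu=\mu$, its contribution to $\|\overline M\|_\theta^\theta$ is at most

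$$3P_l\bigl(3\widehat M^{(l)}\bigr)^\sigma=O\bigl(L^\theta ne^{\sigma D}\bigr).$$

Summing over the classes gives $\|\overline M\|_\theta^\theta=O(L^{\theta+1}ne^{\sigma D})$.

The single hub has centrality $H\ge(1-\alpha)\beta n\alpha^k=\Omega(n^{1-\eta})$. By (1), $H^\theta=\Omega(ne^{\sigma(D+\Psi)})$. Dividing the two estimates proves the proposition. ∎

### C.2 Proof of Proposition 3

Fix an integer $0\le k\le k^*$. We first show that

$$(1-\alpha)^\theta\alpha^{\theta k}\|v_k\|_\theta^\theta\le Se^{\sigma\psi(k)}.\tag{14}$$

*Step 1: a biased walk.* Let $X_0$ be a uniformly random consumer, and let $X_0,\dots,X_k$ be a Markov chain with transition matrix $E$. Then $\Pr(X_l=i)=v_l(i)/n$, and almost surely $v_j(X_l)>0$ for all $j\le l$. Put

$$Y=\mathbb E[v_k(X_k)^\sigma]=\|v_k\|_\theta^\theta/n.$$

Let $\mathbb E'$ denote expectation under the law with density $v_k(X_k)^\sigma/Y$. Define $f_l=\mathbb E'[\ln v_l(X_l)]$, so that $f_0=0$ and $f_k\le L$.

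*Step 2: one step of a chain.* Fix $0\le j\le l\le k$. By Bayes' rule,

$$\mathbb E\Bigl[\frac{v_l(i)}{v_j(X_j)}\Bigm|X_l=i\Bigr]=\sum_{i':\,v_j(i')>0}(E^{l-j})_{i'i}\le v_{l-j}(i).$$

Given $X_l$, the variables $X_j$ and $X_k$ are independent. The biased law therefore has the same conditional distribution of $X_j$ given $X_l$. Conditional Jensen's inequality yields

$$f_l-f_j\le\mathbb E'[\ln v_{l-j}(X_l)].$$

A change of measure and a second application of Jensen's inequality give

$$\ln\mathbb E[v_{l-j}(X_l)^\sigma]=\ln\mathbb E'\Bigl[\frac{Y\,v_{l-j}(X_l)^\sigma}{v_k(X_k)^\sigma}\Bigr]\ge\ln Y+\sigma(f_l-f_j-f_k).\tag{15}$$

Keeping only term $l$ of $M$ and term $l-j$ of $\widehat M$, we also have

$$S\ge(1-\alpha)^\theta\,n\,\alpha^l\bigl(q_{l-j}\alpha^{l-j}\bigr)^\sigma\,\mathbb E[v_{l-j}(X_l)^\sigma].\tag{16}$$

Define $\zeta$ by $Se^{\sigma\zeta}=(1-\alpha)^\theta\alpha^{\theta k}nY$. Combining (15) and (16), and using $\theta\mu/\sigma=1/c^*$, gives

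$$\zeta\le f_k-\frac k{c^*}+\nu l+J(l-j)+\mu(l-j)-(f_l-f_j).\tag{17}$$

This holds trivially when $q_{l-j}=0$.

*Step 3: summing along a chain.* Add (17) over the $r$ steps of any chain to $k$. The last two terms telescope, and $\mu+\nu=1/c^*$, so

$$r\zeta\le(r-1)\Bigl(f_k-\frac k{c^*}\Bigr)+F\le(r-1)A(k)+F.$$

Hence $\zeta\le\psi(k)$, which is (14).

*Step 4: summing over depths.* By (1), the terms of $M$ with $k>k^*$ have total $\ell_\theta$ norm at most $n\alpha^{k^*}=\|v_0\|_\theta$. Therefore

$$\|M\|_\theta\le(k^*+2)\max_{k\le k^*}\alpha^k\|v_k\|_\theta.$$

Raising this to the power $\theta$ and applying (14) proves the proposition. ∎

### C.3 Proofs of Corollaries 1 and 2

*A lower bound on $\Psi$.* Fix $\lambda>0$ such that $\Lambda=\ln\mathbb E[e^{\lambda Z}]$ is finite, and put $u=\lceil\lambda/\nu\rceil$. We claim that

$$\Psi\ge V-\lambda,\qquad\text{where } V=\frac{\lambda k^*-u\Lambda}{1+\lambda c^*}.\tag{18}$$

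Markov's inequality gives $J(j)\ge\lambda j-\Lambda$. In a chain to $k$, let $i_0=\max\{r-u,0\}$. The $J$-terms of the steps after $l_{i_0}$ sum to at least $\lambda(k-l_{i_0})-u\Lambda$.

If $i_0\ge1$, then $\nu\sum_{i=i_0}^{r-1}l_i\ge u\nu l_{i_0}\ge\lambda l_{i_0}$. Otherwise $l_{i_0}=0$. In both cases $F\ge\lambda k-u\Lambda$, so

$$\psi(k)\ge\min\{A(k),\ \lambda k-u\Lambda\}.$$

The two expressions meet at $x=c^*(L+u\Lambda)/(1+\lambda c^*)$, with common value $V$. If $V>0$, then $0<x<k^*$, and $k=\lfloor x\rfloor$ proves (18). If $V\le0$, then (18) follows from $\Psi\ge0$.

*Proof of Corollary 1.* For $Z_T$ and fixed $\lambda$,

$$\Lambda=\sum_{t\le T}\ln\Bigl(1+\frac{e^\lambda-1}t\Bigr)=(e^\lambda-1)\ln T+O_\lambda(1).$$

In each part we estimate $\Psi$ and apply Theorem 1.

(a) For small $\lambda\le\nu$, we have $u=1$ and $\lambda c^*>c(e^\lambda-1)$. Thus (18) gives $\Psi=\Omega(L)$.

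(b) For every fixed $\lambda$, (18) gives $\Psi/L\ge\lambda c^*/(1+\lambda c^*)-o(1)$. Let $\lambda\to\infty$, and use $\Psi\le L$.

(c) The definition of $c$ says that $c\chi=1-ce^\lambda/c^*$. It follows that

$$\lambda c^*-c(e^\lambda-1)=c\chi(1+\lambda c^*).$$

Since $u=1$, (18) gives $\Psi\ge(c\chi-o(1))L$.

For the reverse inequality, fix $\epsilon>0$. If $k\ge(ce^\lambda-\epsilon)L$, then $A(k)\le(c\chi+\epsilon/c^*)L$.

For smaller $k$, reweight the law of the $\xi_t$ by $e^{\lambda Z_T-\Lambda}$. They remain independent, with means $e^\lambda/(t+e^\lambda-1)$. Under this law, $Z_T$ has mean $(ce^\lambda+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, $|Z_T-ce^\lambda L|<\epsilon L$ with probability at least $1/2$. Undoing the reweighting gives

$$q_k\ge\tfrac12\exp\bigl(\Lambda-\lambda(ce^\lambda+\epsilon)L\bigr),$$

so $J(k)\le(c\chi+\lambda\epsilon+o(1))L$. Now apply (7) and let $\epsilon\to0$.

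(d) Since $Z\le TN$, the quantity $\Lambda$ is finite and independent of $n$ whenever $\delta e^{\lambda T}<1$. For such a $\lambda$, (18) gives $\Psi=\Omega(L)$. ∎

*Proof of Corollary 2.* By part (a) above, $\Psi=\Omega(L)$. Take the network of Proposition 2 and relabel it at random as in Lemma 4. By Hölder's inequality, the welfare of any feasible profile, averaged over relabelings, is at most

$$K\sum_i\overline M_iB_i^\eta\le K(mC)^\eta\|\overline M\|_\theta.$$

The rule's output is independent of the relabeling, so some relabeling gives it at most this expected welfare.

Some spending vector in $[0,C]^m$ releases total attention $h_0>0$. Placing it on the hub gives welfare at least $h_0H-mC$, which is at least $h_0H/2$ for large $n$. Finally, Proposition 2 gives $H/\|\overline M\|_\theta\ge n^{\Omega(1)}$. ∎
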